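\documentclass[a4paper,11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{times}
\usepackage[T1]{fontenc}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\vb}{\vspace{2mm}}
\newcommand{\DD}{{\rm d}}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\B}{\mathcal B}
\newcommand{\W}{\mathcal W}
\newcommand{\eps}{\varepsilon}
\newcommand{\tr}{^{\rm T}}
\renewcommand{\vec}[1]{\boldsymbol{#1}}
\newcommand{\COV}{{\mathbb C}{\rm ov}}

\begin{document}

\title[Identification thresholds for a Markov-modulated queue]
{A hierarchy of identification thresholds for\\ a Markov-modulated infinite-server queue}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Molecules are produced at a rate set by a stationary finite Markov chain, and they decay independently. The chain is accelerated by $N^\alpha$ and the production rates by $N$. The functional central limit theorem for this model has one threshold, at $\alpha=1$. We ask when two given background processes can be told apart from one complete path of the molecule count on a fixed time interval. If the multi-time moments of their rates first differ at order $k\ge2$, then the total variation distance between the path laws tends to $1$ for $\alpha<k/(k-1)$, to $0$ for $\alpha>k/(k-1)$, and to an explicit constant at the threshold. Every background with nonconstant rates has competitors of all orders $k$, so it can be told apart from each competitor exactly when $\alpha\le1$. For a generic background, and competitors with no more states, the condition becomes $\alpha<3/2$. For a generic reversible background, and reversible competitors of any size, it becomes $\alpha<4/3$.
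\end{abstract}

\maketitle

\section{Introduction}
The rate at which a cell produces a molecule often depends on a state that is not observed, such as the configuration of a promoter. A standard model takes this state to be a finite Markov chain $J(\cdot)$, the {\it background process}, with generator $Q$. Molecules arrive at rate $R(t)=\lambda_{J(t)}$ and each decays at rate $\mu$. Their number is then an infinite-server queue with Markov-modulated input.

Anderson, Blom, Mandjes, Thorsdottir and De Turck \cite{ABMTT} replace $Q$ by $N^\alpha Q$ and $\lambda_i$ by $N\lambda_i$, and prove a functional central limit theorem ({\sc f-clt}) for the resulting count $M^N(t)$. For $\alpha\le1$ the limit depends on the background through two numbers: the mean rate $\lambda_\infty$ and a variance parameter \TH\ built from the deviation matrix. For $\alpha>1$ only $\lambda_\infty$ is left.

\vb

Our question is how much of the background is left in the queue itself. Fix two backgrounds, both irreducible and in equilibrium, and suppose that the whole path of $M^N$ on $[0,T]$ is observed. For which $\alpha$ can one decide, with vanishing error as $N\to\infty$, which of the two produced it?

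The answer depends on one integer, the {\it order} of the pair. This is the smallest $k$ for which the moments $\E[R(t_1)\cdots R(t_k)]$ of the two backgrounds are not identical. Our first main result, Thm.\ \ref{thm:main}, says that for $k\ge2$ the decision is possible if and only if $\alpha<k/(k-1)$. Above this value the two path laws merge in total variation, and at this value we find the limit of their distance. The dichotomy of the {\sc f-clt} thus sits at the end of an infinite sequence of thresholds,
\[
2,\quad \tfrac32,\quad \tfrac43,\quad \tfrac54,\quad\ldots\ \downarrow\ 1 .
\]
The intuition, for $\alpha>1$, is that the background forgets its state in a time of order $N^{-\alpha}$. Its $k$th moment is therefore probed by clusters of $k$ arrivals within such a time, and there are about $N^{k-(k-1)\alpha}$ of these.

Our second main result, Thm.\ \ref{thm:ident}, determines when a background can be told apart from each {\it competitor} in a class, a competitor being a background whose rate process has a different law. If all finite chains are allowed, then for every background with nonconstant rates the condition is $\alpha\le1$. In particular, for each $\alpha>1$ even a two-state background has a competitor that no test can detect. Restricting the class moves the threshold above $1$. For a background with $d\ge2$ states the exact conditions are as follows.
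\[
\begin{array}{|l|c|c|}\hline
\text{Class}&\text{Worst case}&\text{Generic case}\\\hline
\text{at most $d$ states}&\alpha<(2d-1)/(2d-2)&\alpha<3/2\\\hline
\text{reversible, any number of states}&\alpha<2d/(2d-1)&\alpha<4/3\\\hline
\end{array}
\]
In the second row the background itself is reversible as well.

\vb

Work on this scaling after \cite{ABMTT} has extended the diffusion limit to modulated service rates \cite{BDM} and has given steady-state approximations \cite{APZ}. These results do not decide whether two path laws are close in total variation. When the arrival rates are fixed and only the background is accelerated, the arrivals are known to become Poisson in total variation; see \cite[Section 5.2]{MS} and the reference given there. Without any scaling, identifiability of Markov-modulated Poisson processes is treated in \cite{RYDEN}. To our knowledge the comparison of two modulated models under the joint scaling is new.

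The closest statistical results concern other models. The first unmatched moment is known to govern the divergence between Gaussian mixtures at low signal strength \cite{BNR,WY}. For two-state hidden Markov models near independence, the divergence is controlled by the law of three consecutive observations \cite{AGN}. Here the observation is one dependent point process, the numbers of states are arbitrary, and we obtain the limit law of the likelihood ratio, which is not lognormal.

Several tools are borrowed. Convergence of likelihood ratios is proved through Hellinger processes, as in \cite[Ch.\ X]{JS}, and the local estimates are light-traffic expansions in the spirit of \cite{BLA}. The upper bounds on the order adapt the dimension and realization arguments for functions of Markov chains \cite{FR,GIL,PAZ} and the flat extension argument for moment problems \cite{CF}. The construction of competitors of high order has a discrete-time precedent in the dependent sequences of \cite{RS}, in which every $n$ variables are independent.

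\vb

Section \ref{sec:model} contains the definitions and two preliminary facts. Section \ref{sec:lr} finds the limit of the likelihood ratio for sparse arrivals, and Section \ref{sec:M} deduces the thresholds for $M^N(t)$. Section \ref{sec:order} determines which orders occur. Section \ref{sec:disc} gives an explicit statistic and returns to the two-state example of \cite{ABMTT}.

\section{The model and preliminaries}\label{sec:model}
We define the distance to be studied and the order of a pair, and then introduce the random variable that appears in the limit.

\vb

{\it Model.} A {\it background} is a pair $\B=(Q,\vec\lambda)$, where $Q$ is an irreducible generator on $\{1,\ldots,d\}$ and $\vec\lambda\ne\vec0$ is a vector of nonnegative rates. Let $\vec\pi$ be the invariant distribution, $\Pi=\vec1\vec\pi\tr$, $\Lambda={\rm diag}\{\vec\lambda\}$ and $\lambda_\infty=\vec\pi\tr\vec\lambda$. The chain $J(\cdot)$ is stationary, and $R(t)=\lambda_{J(t)}$ is its {\it rate process}. Objects belonging to a second background $\tilde\B$, with $\tilde d$ states, carry a tilde.

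\vb

{\it Scaling.} Fix $\alpha,\mu,T>0$. Given $J$, arrivals form a Poisson process of intensity $NR(N^\alpha t)$. Lifetimes are independent and exponential with rate $\mu$, and $M^N(t)$ is the number of molecules present. The initial value $M^N(0)$ is independent of everything else and has the same law for both backgrounds. We write $\Delta_N\in[0,1]$ for the total variation distance between the laws of $(M^N(t))_{0\le t\le T}$ under $\B$ and $\tilde\B$. The smallest possible sum of the two error probabilities of a test is $1-\Delta_N$.

\vb

{\it Order.} Put $m_n(t_1,\ldots,t_n)=\E[R(t_1)\cdots R(t_n)]$ and $m_0=1$. For ordered times with gaps $s_i=t_{i+1}-t_i$ this equals
\begin{equation}\label{eq:g}
g_n(\vec s)=\vec\pi\tr\Lambda e^{s_1Q}\Lambda\cdots e^{s_{n-1}Q}\Lambda\vec1,\qquad \vec s\in[0,\infty)^{n-1}.
\end{equation}
The {\it order} of the pair $(\B,\tilde\B)$ is
\[
k=\inf\{n\ge1: g_n\not\equiv\tilde g_n\}.
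\]
As the rates are bounded, $k=\infty$ if and only if the two rate processes have the same law, and then $\Delta_N=0$. If $k<\infty$ we call $\tilde\B$ a {\it competitor} of $\B$. The parameters of the {\sc f-clt} are $\lambda_\infty=g_1$ and $\mbox{\TH}=2\int_0^\infty(g_2(s)-\lambda_\infty^2)\,\DD s$. Hence pairs of order $k\ge3$ have the same {\sc f-clt} for every $\alpha$.

For the rest of this section and in the next one, $2\le k<\infty$. We write $|\vec s|=\sum_is_i$. The positive constants $c,C,\gamma$ may change from line to line.

\begin{lemma}\label{lem:g}
Each $g_n$ is bounded and bounded away from zero, and $|g_k(\vec s)-\tilde g_k(\vec s)|\le Ce^{-\gamma|\vec s|}$.
\end{lemma}

\begin{proof}
Clearly $g_n\le\lambda_{\max}^n$. Take $i$ with $\lambda_i>0$. The function $(e^{sQ})_{ii}$ is continuous, positive and tends to $\pi_i$, so it has a positive infimum. The lower bound follows from $g_n(\vec s)\ge\pi_i\lambda_i^n\prod_j(e^{s_jQ})_{ii}$.

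Let $s_j\ge|\vec s|/(k-1)$ be the largest gap. Replacing $e^{s_jQ}$ by $\Pi$ in \eqref{eq:g} changes $g_k$ by at most $Ce^{-\gamma s_j}$. The result is a product $g_jg_{k-j}$, which is the same for both backgrounds.
\end{proof}

For $\tau>0$, let $\mathcal P$ be a Poisson process on $[0,\infty)^{k-1}$ with intensity $\tau g_k$, and define
\begin{equation}\label{eq:Z}
Z_\tau=\exp\Big(-\tau\int(\tilde g_k-g_k)\,\DD\vec s\Big)\prod_{\vec s\in\mathcal P}\frac{\tilde g_k(\vec s)}{g_k(\vec s)},\qquad
\Phi(\tau)=\E(1-Z_\tau)^+ .
\end{equation}
By Lemma \ref{lem:g} we have $\int|\log(\tilde g_k/g_k)|\,g_k<\infty$, so the product converges to a positive limit. For $\theta\in\mathbb C$ and $u,v>0$ put
\[
\phi_\theta(u,v)=(1-\theta)u+\theta v-u\,(v/u)^\theta,\qquad \Psi(\theta)=\int\phi_\theta(g_k,\tilde g_k)\,\DD\vec s .
\]
The exponential formula for Poisson processes gives
\begin{equation}\label{eq:mellin}
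\E Z_\tau^\theta=e^{-\tau\Psi(\theta)} .
\end{equation}
In particular $\E Z_\tau=1$. The variable $Z_\tau$ is the likelihood ratio of the Poisson processes with intensities $\tau\tilde g_k$ and $\tau g_k$, and $\Phi(\tau)$ is their total variation distance. The standard inequalities between this distance and the Hellinger affinity $\E Z_\tau^{1/2}$ read
\begin{equation}\label{eq:hell}
1-e^{-\tau\Psi(1/2)}\le\Phi(\tau)\le\big(1-e^{-2\tau\Psi(1/2)}\big)^{1/2}.
\end{equation}
Here $\Psi(1/2)=\frac12\int(\sqrt{g_k}-\sqrt{\tilde g_k})^2$ is finite and positive. Thus $0<\Phi(\tau)<1$, and $\Phi(\tau)$ tends to $0$ as $\tau\downarrow0$ and to $1$ as $\tau\to\infty$.

\section{A limit theorem for the likelihood ratio of the arrivals}\label{sec:lr}
We now work on the time scale of the background. Let $A(\cdot)$ be a Cox process on $[0,H]$ with intensity $\eps R(t)$. Let $\Delta(\eps,H)$ be the total variation distance between its law and that of the Cox process with intensity $\eps\tilde R(t)$. In this section $\tau>0$ is fixed, $\eps\downarrow0$, and
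\[
H=\tau\eps^{-k},\qquad \ell=\log^2(1/\eps),\qquad\delta=\eps\ell .
\]
Probabilities refer to $\B$. Constants do not depend on $\eps\le1$, on time, or on the positions of the arrivals. Note that $\delta^k$ and $e^{-\gamma\ell}$ are both $o(\eps^{k-1})$.

For a finite set $\vec x$ in an interval $I$, let
\[
j_I(\vec x)=\E\Big[\prod_{x\in\vec x}R(x)\,\exp\Big(-\eps\int_IR(u)\,\DD u\Big)\Big]>0 .
\]
The density for having exactly the arrivals $x_1<\cdots<x_n$ in $I$ is $\eps^nj_I(\vec x)$. Let $\vec x$ be the arrivals in $[0,t)$ and, for $t\ge\ell$, let $\vec y$ be those in the {\it window} $[t-\ell,t)$. Define
\[
a(t)=\frac{j_{[0,t]}(\vec x\cup\{t\})}{j_{[0,t]}(\vec x)},\qquad
b(t)=\frac{j_{[t-\ell,t]}(\vec y\cup\{t\})}{j_{[t-\ell,t]}(\vec y)} .
\]
By Bayes' rule $a(t)$ is the conditional mean of $R(t)$ given the earlier arrivals. So $A(t)-\eps\int_0^ta(u)\,\DD u$ is a martingale in the filtration generated by $A$; see \cite[Ch.\ II]{BRE}. The processes $\tilde a$ and $\tilde b$ are given by the same formulas with $\tilde j$ in place of $j$, evaluated at the same arrivals.

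The first step is to show that the window carries almost all the information in the past.

\begin{lemma}\label{lem:filter}
The processes $a,b,\tilde a,\tilde b$ take values in an interval $[c,C]$ with $c>0$. If the window contains fewer than $k$ arrivals, then $|a(t)-b(t)|+|\tilde a(t)-\tilde b(t)|\le Ce^{-\gamma\ell}$.
\end{lemma}

\begin{proof}
The claims are deterministic, so it suffices to treat $a$ and $b$. Let $K(s)=e^{s(Q-\eps\Lambda)}$. This matrix is substochastic and $K(s)\ge e^{-s\lambda_{\max}}e^{sQ}$ entrywise. In particular, all entries of $K(1)$ lie in $[\kappa,1]$ for some $\kappa\in(0,1)$ independent of $\eps$. By the Feynman--Kac formula,
\[
j_{[0,t]}(\vec x)=\vec\pi\tr K(x_1)\Lambda K(x_2-x_1)\cdots\Lambda K(t-x_n)\vec1 ,
\]
and adding the point $t$ replaces $\vec1$ by $\vec\lambda$.

Both $a(t)$ and $b(t)$ therefore have the form $\vec\nu\tr K(s)\vec\lambda/\vec\nu\tr K(s)\vec1$, where $\vec\nu$ is either $\vec\pi$ or a probability vector carried by $\{i:\lambda_i>0\}$. This ratio is at most $\lambda_{\max}$. For $s\le1$ it is at least $\min_iK(s)_{ii}\,\vec\nu\tr\vec\lambda\ge c$. For $s>1$, writing $K(s)=K(s-1)K(1)$ shows that it is at least $\kappa\lambda_{\max}$.

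Let $G$ be the matrix product belonging to the window. Both $a(t)$ and $b(t)$ are weighted averages of the ratios $(G\vec\lambda)_i/(G\vec1)_i$, over those $i$ with $(G\vec1)_i>0$. For vectors $\vec0\le\vec u\le\lambda_{\max}\vec v$ with $\vec v\ne\vec0$, consider the diameter of the set $\{u_i/v_i:v_i>0\}$. Multiplying both vectors by a nonnegative matrix replaces these ratios by averages, so it does not increase the diameter. For the matrix $K(1)$ the averaging weights satisfy
\[
\frac{K(1)_{ij}v_j}{\sum_lK(1)_{il}v_l}\ge\kappa\,\frac{v_j}{\sum_lv_l},
\]
so the diameter is multiplied by at most $1-\kappa$. The window contains at least $\lfloor\ell\rfloor-k$ disjoint unit intervals without arrivals. Hence $|a(t)-b(t)|\le\lambda_{\max}(1-\kappa)^{\lfloor\ell\rfloor-k}$.
\end{proof}

The second step is a law of large numbers. Call $\phi:(0,\infty)^2\to\R$ {\it admissible} if it is locally Lipschitz, homogeneous of degree one, and $\phi(u,v)=O((u-v)^2)$ on compact sets. If $\phi$ is admissible, so is $|\phi|$. The real part, the imaginary part and the modulus of $\phi_\theta$ are admissible.

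\begin{lemma}\label{lem:lln}
For admissible $\phi$, as $\eps\downarrow0$,
\[
\eps\int_0^H\phi\big(a(t),\tilde a(t)\big)\,\DD t\ \to\ \tau\int\phi(g_k,\tilde g_k)\,\DD\vec s\qquad\text{in probability.}
\]
\end{lemma}

\begin{proof}
The integral on the right converges by Lemma \ref{lem:g}. Times $t<\ell$ contribute $O(\delta)$ on the left. For $t\ge\ell$ put $F(t)=\phi(b(t),\tilde b(t))$, a bounded stationary process. A window contains at least $n$ arrivals with probability $O(\delta^n)$. By Lemma \ref{lem:filter},
\[
\E\big|\phi(a(t),\tilde a(t))-F(t)\big|=O(e^{-\gamma\ell}+\delta^k)=o(\eps^{k-1}).
\]
Since $\eps H=\tau\eps^{1-k}$, it suffices to prove the claim for $\eps\int_\ell^HF(t)\,\DD t$.

{\it The mean.} Let $I=[t-\ell,t]$ and let $\vec y\subset I$ have $n\le k$ points. As $\eps\int_IR\le\lambda_{\max}\delta$,
\begin{equation}\label{eq:j1}
j_I(\vec y)=m_n(\vec y)+O(\delta),\qquad \tilde j_I(\vec y)=\tilde m_n(\vec y)+O(\delta).
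\end{equation}
For small $\eps$ these are bounded away from zero, by Lemma \ref{lem:g}. Expand the exponential in $j_I$, keeping the terms of degree less than $k-n$. These terms involve only moments of order less than $k$, so
\begin{equation}\label{eq:j2}
j_I(\vec y)-\tilde j_I(\vec y)=O(\delta^{k-n}).
\end{equation}

Now split $\E F(t)$ according to the number $n$ of arrivals in the window. The event $n\ge k$ contributes $O(\delta^k)$. If $n\le k-2$, then \eqref{eq:j2} gives $b(t)-\tilde b(t)=O(\delta^{k-n-1})$. This value of $n$ contributes $O(\delta^{n+2(k-n-1)})$, which is again $O(\delta^k)$. If $n=k-1$, then \eqref{eq:j1}, the identity $m_{k-1}=\tilde m_{k-1}$ and homogeneity give
\[
j_I(\vec y)\,F(t)=\phi\big(m_k(\vec y,t),\tilde m_k(\vec y,t)\big)+O(\delta).
\]
Multiply by $\eps^{k-1}$, integrate over $y_1<\cdots<y_{k-1}$, and use the gaps of $(\vec y,t)$ as variables. Altogether,
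\begin{equation}\label{eq:mean}
\E F(t)=\eps^{k-1}\int_{|\vec s|\le\ell}\phi(g_k,\tilde g_k)\,\DD\vec s+O(\delta^k).
\end{equation}
So the mean of $\eps\int_\ell^HF$ has the stated limit.

{\it The variance.} Applying \eqref{eq:mean} to $|\phi|$ gives $\E|F(t)|=O(\eps^{k-1})$. Let $t'=t+\ell+u$ with $u\ge0$. Given the history of $(J,A)$ up to time $t$, the law of $J(t'-\ell)$ is within $Ce^{-\gamma u}$ of $\vec\pi$. By the Markov property, the conditional mean of $F(t')$ is then within $Ce^{-\gamma u}$ of $\E F(t')$. For overlapping windows we use $\E F(t)^2\le C\,\E|F(t)|$. In both cases
\[
|\COV(F(t),F(t'))|\le C\eps^{k-1}e^{-\gamma(|t-t'|-\ell)^+}.
\]
The variance of $\eps\int_\ell^HF$ is therefore $O(\eps^2H\ell\,\eps^{k-1})=O(\delta)$, which tends to zero.
\end{proof}

We can now identify the limit of the likelihood ratio $L(t)=\tilde j_{[0,t]}/j_{[0,t]}$, evaluated at the arrivals in $[0,t]$. Between arrivals $\log j_{[0,t]}$ has derivative $-\eps a(t)$, and at an arrival $j_{[0,t]}$ is multiplied by $a(t)$. Hence
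\[
\log L(t)=\int_0^t\log\frac{\tilde a(u)}{a(u)}\,\DD A(u)-\eps\int_0^t\big(\tilde a(u)-a(u)\big)\,\DD u .
\]
Fix a purely imaginary $\theta$, and put
\[
h(t)=\eps\int_0^t\phi_\theta(a(u),\tilde a(u))\,\DD u,\qquad Y(t)=L(t)^\theta e^{h(t)}.
\]
By the definition of $\phi_\theta$,
\[
\DD Y(t)=Y(t-)\Big(\big(\tilde a(t)/a(t)\big)^\theta-1\Big)\big(\DD A(t)-\eps a(t)\,\DD t\big).
\]
For fixed $\eps$ the integrand is bounded on $[0,H]$, so $Y$ is a martingale with $Y(0)=1$.

Let $C_0=1+\tau\int|\phi_\theta(g_k,\tilde g_k)|$. Let $\sigma$ be the first time at which $\eps\int_0^t|\phi_\theta(a,\tilde a)|$ reaches $C_0$, or $H$ if there is no such time. By Lemma \ref{lem:lln}, ${\mathbb P}(\sigma=H)\to1$ and $h(\sigma)\to\tau\Psi(\theta)$ in probability. Moreover $|L^\theta|=1$ and $|h(\sigma)|\le C_0$. Optional stopping and bounded convergence give
\[
1=\E Y(\sigma)=e^{\tau\Psi(\theta)}\,\E L(H)^\theta+o(1).
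\]
By \eqref{eq:mellin}, the characteristic function of $\log L(H)$ converges to that of $\log Z_\tau$. Finally, $\Delta(\eps,H)=\E(1-L(H))^+$ is the mean of a bounded continuous function of $\log L(H)$. This proves the following.

\begin{proposition}\label{prop:lr}
Let the pair have order $2\le k<\infty$ and let $\tau>0$. As $\eps\downarrow0$, the likelihood ratio $L(\tau\eps^{-k})$ converges in distribution under $\B$ to $Z_\tau$, and $\Delta(\eps,\tau\eps^{-k})\to\Phi(\tau)$.
\end{proposition}

\section{Thresholds for the process $M^N(t)$}\label{sec:M}
Two observations carry Prop.\ \ref{prop:lr} over to the queue, for all $\alpha>0$.

First, the arrivals can be read off from the path of $M^N$, since they are its upward jumps. Conversely, the path is obtained from the arrivals by adding an independent initial value and independent lifetimes, whose laws do not depend on the background. Neither operation increases total variation distance. After a change of time scale we find
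\[
\Delta_N=\Delta(\eps_N,H_N),\qquad \eps_N=N^{1-\alpha},\quad H_N=TN^\alpha .
\]

Second, $\Delta(\eps,H)$ is nondecreasing in $\eps\in(0,\infty)$, because a smaller $\eps$ is obtained by independent thinning. Suppose that $2\le k<\infty$. For $\tau>0$ put $\eps_N'=(\tau/H_N)^{1/k}$, which tends to zero. Then $\Delta(\eps_N',H_N)\to\Phi(\tau)$ by Prop.\ \ref{prop:lr}, and
\[
(\eps_N/\eps_N')^k=(T/\tau)\,N^{k-(k-1)\alpha}.
\]

\subsection*{Case 1: $\alpha<k/(k-1)$}
For every $\tau$ we eventually have $\eps_N\ge\eps_N'$, so $\liminf\Delta_N\ge\Phi(\tau)$. Letting $\tau\to\infty$ in \eqref{eq:hell} gives $\Delta_N\to1$.

\subsection*{Case 2: $\alpha>k/(k-1)$}
Now eventually $\eps_N\le\eps_N'$, so $\limsup\Delta_N\le\Phi(\tau)$. Letting $\tau\downarrow0$ gives $\Delta_N\to0$.

\subsection*{Case 3: $\alpha=k/(k-1)$}
With $\tau=T$ we have $\eps_N=\eps_N'$, so $\Delta_N\to\Phi(T)$.

\vb

It remains to consider $k=1$. The number of arrivals in $[0,T]$, divided by $NT$, has mean $\lambda_\infty$ and variance $O(N^{-1}+N^{-\alpha})$. It therefore separates two backgrounds with different mean rates. We arrive at the first main result.

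\begin{theorem}\label{thm:main}
Let $\B$ and $\tilde\B$ be backgrounds forming a pair of order $k<\infty$, and let $\alpha,T>0$. If $k=1$, then $\Delta_N\to1$. If $k\ge2$, then
\[
\lim_{N\to\infty}\Delta_N=
\begin{cases}
1,&\alpha<k/(k-1);\\
\Phi(T),&\alpha=k/(k-1);\\
0,&\alpha>k/(k-1).
\end{cases}
\]
Here $\Phi(T)\in(0,1)$, given by \eqref{eq:Z}, is the total variation distance between the Poisson processes on $[0,\infty)^{k-1}$ with intensities $Tg_k$ and $T\tilde g_k$.
\end{theorem}

\section{Identifiability of the background process}\label{sec:order}
Say that $\B$ is {\it identifiable within a class} of backgrounds, at a given $\alpha$, if $\Delta_N\to1$ for each competitor in the class. By Thm.\ \ref{thm:main}, this is decided by the orders of the competitors. We first show that the orders are unbounded in general, and then find the largest order in two classes.

\subsection{Competitors of every order}
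The construction below adds a hidden coordinate to the chain. Its effect on a moment is confined to terms that run through a long cycle, and these vanish unless the rate is probed at every second step of the cycle.

\begin{lemma}\label{lem:every}
If $\vec\lambda$ is not constant, then for every $k\ge2$ the background $\B$ has a competitor of order exactly $k$ with at most $2d(k-1)$ states.
\end{lemma}

\begin{proof}
For $k=2$ take $(2Q,\vec\lambda)$. Its second moment is $g_2(2s)$. This is not identically $g_2(s)$, because $g_2(0)>\lambda_\infty^2=g_2(\infty)$.

Let $k\ge3$ and $n=2k-2$. By irreducibility we can label the states so that $q_{12}>0$ and $\lambda_1\ne\lambda_2$. Fix $c>\max_i|q_{ii}|$ and a small $\eta>0$. With $\vec e_i$ the unit vectors of $\R^d$, define for $1\le j\le n$
\[
B_j=\begin{cases}
(\vec e_1/\pi_1-\vec e_2/\pi_2)\,\vec e_2\tr,&j=1;\\
\vec e_1(\vec e_2-\vec e_1)\tr,&j\text{ even};\\
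(\vec e_1+\vec e_2)\,\vec e_2\tr,&j\ge3\text{ odd}.
\end{cases}
\]
Put $G_0=Q$. For $1\le j<n$, put $G_j=\eta Q-cI$ if $j$ is odd and $G_j=-cI$ if $j$ is even. Let $\vec f_0=\vec1/\sqrt n,\vec f_1,\ldots,\vec f_{n-1}$ be an orthonormal basis of $\R^n$, and set $\vec f_n=\vec f_0$. On $\{1,\ldots,d\}\times\{1,\ldots,n\}$ define
\begin{equation}\label{eq:lift}
\tilde Q=\sum_{j=0}^{n-1}G_j\otimes\vec f_j\vec f_j\tr+\eta\sum_{j=1}^{n}B_j\otimes\vec f_{j-1}\vec f_j\tr,\qquad\tilde\Lambda=\Lambda\otimes I .
\end{equation}

We check that this is a background. At $\eta=0$ the off-diagonal entry from $(i,\xi)$ to $(i',\xi')$ is $q_{ii'}/n$ if $i\ne i'$, and $(c+q_{ii})/n>0$ if $i=i'$. The terms containing $\eta$ affect only entries with $i=i'$ or $q_{ii'}>0$. So for small $\eta$ the off-diagonal entries are nonnegative and $\tilde Q$ is irreducible. Its row sums vanish because $B_n\vec1=\vec0$. Its invariant distribution is $\vec\pi\otimes\vec1/n$ because $\vec\pi\tr B_1=\vec0\tr$.

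To compute $\tilde g_m$, expand each exponential in \eqref{eq:g} in its Dyson series, treating the second sum in \eqref{eq:lift} as the perturbation. Call $\R^d\otimes\vec f_j$ {\it mode} $j$. Read from left to right, a term starts and ends in mode $0$. It evolves by $e^{tG_j}$ while in mode $j$, and it passes from mode $j-1$ to mode $j$ (modulo $n$) through the factor $\eta B_j$. Each term thus makes a whole number of laps around the modes. The term with no lap is $g_m$.

For even $j$ with $2\le j\le n-2$ we have $B_je^{tG_j}B_{j+1}=e^{-ct}B_jB_{j+1}=0$. A term therefore vanishes unless a factor $\Lambda$ occurs during every stay in these $k-2$ modes. The first and last of the $m$ factors $\Lambda$ lie in mode $0$. Hence $\tilde g_m=g_m$ for $m<k$.

For $m=k$, a nonzero term with a lap has exactly one lap, and $B_{2i-1}$ and $B_{2i}$ lie in the $i$th gap. Write $t_0,\ldots,t_n$ for the lengths of the successive stays. Then $\tilde g_k(\vec s)-g_k(\vec s)$ is the integral, over the positions of the $B_j$, of
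\begin{multline*}
\eta^n\Big[\vec\pi\tr\Lambda e^{t_0Q}\Big(\frac{\vec e_1}{\pi_1}-\frac{\vec e_2}{\pi_2}\Big)\Big]
\Big[(\vec e_2-\vec e_1)\tr e^{t_nQ}\vec\lambda\Big]\\
\times\prod_{\substack{0<j<n\\ j\ {\rm odd}}}(e^{t_jG_j})_{21}
\prod_{\substack{0<j<n\\ j\ {\rm even}}}e^{-ct_j}(\lambda_2-\lambda_1).
\end{multline*}
Take all gaps positive and small. The two brackets are then close to $\lambda_1-\lambda_2$ and $\lambda_2-\lambda_1$. For odd $j$ and $t>0$ we have $(e^{tG_j})_{21}>0$, by irreducibility of $Q$. The integrand has a fixed nonzero sign on a domain of positive measure, so $\tilde g_k(\vec s)\ne g_k(\vec s)$.
\end{proof}

\subsection{Upper bounds on the order}
Let $Q^*$ be the adjoint of $Q$ in $L^2(\vec\pi)$, that is, the generator of the reversed chain. The background is {\it reversible} if $Q^*=Q$. For $d\ge2$, call it {\it cyclic} if
\[
\vec1,\ \vec\lambda,\ Q\vec\lambda,\ \ldots,\ Q^{d-2}\vec\lambda
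\]
form a basis of $\R^d$, and the same holds with $Q^*$ in place of $Q$. Call it {\it generic} if, in addition, $q_{ij}>0$ for all $i\ne j$ and the $\lambda_i$ are positive and distinct.

Cyclicity says that two determinants, which are rational functions of the parameters, do not vanish. It holds for a birth-death chain with $\vec\lambda=\vec e_d$. Hence Lebesgue-almost every background is generic. The same is true within the reversible backgrounds, parametrized by $\vec\pi$, $\vec\lambda$ and the symmetric flows $\pi_iq_{ij}$.

\begin{lemma}\label{lem:upper}
Let $\tilde\B$ be a competitor of $\B$, of order $k$.
\begin{itemize}
\item[(a)] We always have $k\le d+\tilde d-1$.
\item[(b)] If $\B$ is cyclic and $\tilde d\le d$, then $k\le3$.
\item[(c)] If both backgrounds are reversible, then $k\le2d$, whatever $\tilde d$ is. If moreover $\B$ is cyclic, then $k\le4$.
\end{itemize}
\end{lemma}

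\begin{proof}
Let $\W_n$ be the set of formal linear combinations of products of factors $e^{sQ}$, $s\ge0$, and at most $n$ factors $\Lambda$. For $w\in\W_n$, let $\tilde w$ be the same expression evaluated in $\tilde Q$ and $\tilde\Lambda$. Since $\vec\pi\tr e^{sQ}=\vec\pi\tr$ and $e^{sQ}\vec1=\vec1$,
\begin{equation}\label{eq:words}
k>n\quad\Longleftrightarrow\quad\vec\pi\tr w\vec1=\tilde{\vec\pi}\tr\tilde w\vec1\ \text{ for all }w\in\W_n .
\end{equation}
The spaces $E_n=\{w\vec1:w\in\W_n\}$ increase, and $\dim E_0=1$. If $E_{n+1}=E_n$, then $E_n$ is invariant under $\Lambda$ and $e^{sQ}$, so the sequence is constant from $n$ on. If $\B$ is cyclic, differentiating $e^{sQ}\vec\lambda$ shows that $E_1=\R^d$. In the same way the rows $\vec\pi\tr w$, $w\in\W_1$, then span all row vectors.

(a) Form the corresponding spaces for $Q\oplus\tilde Q$ and $\Lambda\oplus\tilde\Lambda$ on $\R^{d+\tilde d}$. By \eqref{eq:words}, the functional $(\vec\pi\tr,-\tilde{\vec\pi}\tr)$ vanishes on the space of index $k-1$ but not on that of index $k$. The first $k$ inclusions are therefore strict, and $k+1\le d+\tilde d$.

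(b) Suppose that $k>3$. Choose $u_1,\ldots,u_d,w_1,\ldots,w_d\in\W_1$, with $u_1=w_1=I$, such that the matrix $X$ with rows $\vec\pi\tr u_i$ and the matrix $Y$ with columns $w_j\vec1$ are invertible. By \eqref{eq:words},
\[
XY=\tilde X\tilde Y,\qquad Xe^{sQ}Y=\tilde Xe^{s\tilde Q}\tilde Y,\qquad X\Lambda Y=\tilde X\tilde\Lambda\tilde Y .
\]
The first identity forces $\tilde d=d$ and makes $\tilde X$ and $\tilde Y$ invertible. The matrix $V=\tilde X^{-1}X=\tilde YY^{-1}$ satisfies
\begin{equation}\label{eq:inter}
V\Lambda=\tilde\Lambda V,\qquad Ve^{sQ}=e^{s\tilde Q}V,\qquad V\vec1=\vec1,\qquad\tilde{\vec\pi}\tr V=\vec\pi\tr .
\end{equation}
These relations imply $g_n=\tilde g_n$ for all $n$, contradicting $k<\infty$.

(c) Let $r$ be the first index with $E_{r+1}=E_r$. Then $r\le d-1$, and $r=1$ in the cyclic case. It suffices to show that $k\le2r+2$, so suppose otherwise. By reversibility, the adjoint $w^*$ of $w$ in $L^2(\vec\pi)$ is obtained by reversing the order of the factors, and likewise for $\tilde w$. For $w\in\W_{r+1}$ we thus have $w^*w\in\W_{2r+2}$, and \eqref{eq:words} gives
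\[
\|w\vec1\|_{L^2(\vec\pi)}^2=\vec\pi\tr w^*w\vec1=\|\tilde w\vec1\|_{L^2(\tilde{\vec\pi})}^2 .
\]
So $V(w\vec1)=\tilde w\vec1$, for $w\in\W_{r+1}$, is a well-defined linear map on $E_{r+1}=E_r$. Every vector in this space can be written as $w\vec1$ with $w\in\W_r$, and then $\Lambda w$ and $e^{sQ}w$ belong to $\W_{r+1}$. It follows that \eqref{eq:inter} holds on the invariant space $E_r$, which contains $\vec1$. Again all moments agree, a contradiction.
\end{proof}

\subsection{Sharpness of the bounds}
A {\it resampling} background has $Q=\bar q\,(\Pi-I)$ for some $\bar q>0$. It is reversible, and
\[
e^{sQ}=e^{-\bar qs}I+(1-e^{-\bar qs})\Pi .
\]
For fixed $\bar q$, the function $g_n$ is thus determined by the first $n$ moments of $R(0)$, and $g_n(\vec0)=\E R(0)^n$. The order of two resampling backgrounds with the same $\bar q$ is therefore the index of the first moment at which $R(0)$ and $\tilde R(0)$ differ.

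Give the rate $j+1$ probability $2^{1-k}\binom kj$, using the odd $j\in\{0,\ldots,k\}$ for one background and the even $j$ for the other. The sum $\sum_j(-1)^j\binom kj(j+1)^n$ vanishes for $n<k$ and not for $n=k$. This {\it binomial pair} thus has order $k$. For $k=2d-1$ both backgrounds have $d$ states, and for $k=2d$ they have $d$ and $d+1$ states.

The bounds $3$ and $4$ are attained at every generic background.

\begin{lemma}\label{lem:sharp}
A generic background has a competitor with $d$ states and $k=3$, and a competitor with $d+1$ states and $k\ge4$. If the background is reversible, both can be taken reversible.
\end{lemma}

\begin{proof}
Let $\nu=\sum_i\pi_i\delta_{\lambda_i}$, and identify $L^2(\vec\pi)$ with $L^2(\nu)$. Let $p_0=1,p_1,\ldots,p_{d-1}$ be the orthonormal polynomials of $\nu$, with positive leading coefficients. Consider a probability measure $\tilde\nu=\sum_i\tilde\pi_i\delta_{\tilde\lambda_i}$ on $(0,\infty)$ with finitely many, and at least $d$, atoms. Let $\tilde p_l$ be its orthonormal polynomials, and let $V$ be the isometry that maps $p_l$ to $\tilde p_l$ for $l<d$. With $c>\max_i|q_{ii}|$, put
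\[
\tilde Q=V(Q+cI)V^*-cI .
\]
Then $\tilde QV=VQ$ and $V^*\tilde Q=QV^*$. As $V\vec1=\vec1$, we get $\tilde Q\vec1=\tilde Q^*\vec1=\vec0$. If $Q$ is self-adjoint, so is $\tilde Q$.

Let $\Gamma$ be the matrix of $Q+cI$ in the basis $(p_l)$. For $i\ne j$,
\[
\tilde q_{ij}=\tilde\pi_j\sum_{l,m}\Gamma_{lm}\,\tilde p_l(\tilde\lambda_i)\,\tilde p_m(\tilde\lambda_j).
\]
For all $i,j$, the same sum without tildes equals $(Q+cI)_{ij}/\pi_j>0$. Suppose that every atom of $\tilde\nu$ is close to an atom of $\nu$, and that its moments up to order $2d-2$ are close to those of $\nu$. By continuity $\tilde q_{ij}>0$ for $i\ne j$, so $(\tilde Q,\tilde{\vec\lambda})$ is a background with invariant distribution $\tilde{\vec\pi}$. It is a competitor if $\tilde\nu\ne\nu$.

If $\nu$ and $\tilde\nu$ have the same mean and variance, then $V\vec\lambda=\tilde{\vec\lambda}$. In that case $\tilde g_1=g_1$ and
\[
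\tilde g_2(s)=\langle\vec\lambda,e^{sQ}\vec\lambda\rangle_{\vec\pi}=g_2(s),\qquad
\tilde g_3(\vec s)=\langle\vec\lambda,e^{s_1Q}\,V^*\tilde\Lambda V\,e^{s_2Q}\vec\lambda\rangle_{\vec\pi}.
\]
If the moments agree up to order $2d-1$, then $\tilde p_l=p_l$ for $l<d$ and $V^*\tilde\Lambda V=\Lambda$, so also $\tilde g_3=g_3$.

It remains to choose $\tilde\nu$. Consider the map from $d$ weights and $d$ atoms to the moments of orders $0,\ldots,2d-1$. Its Jacobian at $\nu$ is nonsingular, since a nonzero polynomial of degree less than $2d$ cannot have $d$ double zeros. The map is therefore locally invertible. For the first competitor, change the third moment slightly and keep the others. For the second, add an atom of small mass at a new point near $\lambda_1$, and adjust the $d$ old atoms and weights to restore all $2d$ moments.
\end{proof}

We now combine these lemmas with Thm.\ \ref{thm:main}. For $\alpha\le1$ every competitor is detected, since $k/(k-1)>1$. For $\alpha>1$, a competitor has $\Delta_N\to0$ exactly when $k-1>1/(\alpha-1)$. The smallest such $k$ satisfies $k-1\le\alpha/(\alpha-1)$. Lemma \ref{lem:every} supplies a competitor of this order, and Lemma \ref{lem:upper}(a) shows that any competitor of order $k$ has at least $k+1-d$ states.

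In a class where the largest order is $k\ge2$, identifiability holds exactly for $\alpha<k/(k-1)$. Lemma \ref{lem:upper} bounds this order, and the binomial pairs and Lemma \ref{lem:sharp} attain the bounds. This gives the second main result.

\begin{theorem}\label{thm:ident}
Let $d\ge2$ and $\alpha,T>0$.
\begin{itemize}
\item[(i)] A $d$-state background with nonconstant $\vec\lambda$ is identifiable within the class of all backgrounds if and only if $\alpha\le1$. For $\alpha>1$, the least number of states of a competitor with $\Delta_N\to0$ lies between
\[
\frac1{\alpha-1}+2-d\qquad\text{and}\qquad\frac{2d\alpha}{\alpha-1}.
\]
\item[(ii)] Within the class of backgrounds with at most $d$ states, all $d$-state backgrounds are identifiable if and only if $\alpha<(2d-1)/(2d-2)$. A generic one is identifiable if and only if $\alpha<3/2$.
\item[(iii)] Within the class of all reversible backgrounds, all reversible $d$-state backgrounds are identifiable if and only if $\alpha<2d/(2d-1)$. A generic reversible one is identifiable if and only if $\alpha<4/3$.
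\end{itemize}
\end{theorem}

\section{Discussion and an example}\label{sec:disc}
As $\alpha$ increases from $1$ to $2$, the queue loses the moments of its background one at a time, the highest first. Those that remain can be estimated by counting clusters, without reference to a competitor.

To see this, let $n\ge2$ and let $f$ be a bounded function on $[0,\infty)^{n-1}$ that vanishes for $|\vec s|>\rho$. On the time scale of Section \ref{sec:lr}, let $S_i$ be the sum of $f$ over the gap vectors of all $n$-tuples of arrivals whose first point lies in $[i-1,i)$. Then $\E S_i=\eps_N^n\int fg_n$. The number of arrivals involved is dominated by a Poisson variable with mean $C\eps_N$, so $\E S_i^2=O(\eps_N^n+\eps_N^{2n})$. The Markov property of $J$ gives $|\COV(S_i,S_j)|\le Ce^{-\gamma|i-j|}\,\E S_1^2$. The average of $\eps_N^{-n}S_i$ over $i\le H_N-\rho$ is therefore an unbiased estimator of $\int fg_n$ with variance
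\[
O\big(N^{(n-1)\alpha-n}+N^{-\alpha}\big).
\]
It is consistent for $\alpha<n/(n-1)$, so cluster counts reach the thresholds of Thm.\ \ref{thm:main}.

Our results concern fixed pairs of backgrounds and exact observation of the jump times. They make no claim that is uniform over competitors, and they do not cover a path sampled on a time grid.

\subsection{A two-state example}
The numerical example of \cite{ABMTT} has $q_{12}=1$, $q_{21}=3$ and $\vec\lambda=(1,4)\tr$. It is a resampling background with $\bar q=4$ and $\vec\pi=(3/4,1/4)\tr$. The first four moments of $R(0)$ are $7/4$, $19/4$, $67/4$ and $259/4$. The table lists three resampling competitors with $\bar q=4$.
\[
\begin{array}{|c|c|c|c|c|}\hline
\text{Rates}&\text{Probabilities}&\text{Order }k&\E\tilde R(0)^k&\text{Threshold}\\\hline
7/4&1&2&49/16&2\\\hline
(0,\,19/7)&(27,\,49)/76&3&361/28&3/2\\\hline
(0,\,1,\,3,\,5)&(2,\,25,\,10,\,3)/40&4&271/4&4/3\\\hline
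\end{array}
\]
The first competitor gives the M/M/$\infty$ queue, which has the same {\sc f-clt} as the example when $\alpha>1$. The second is an on/off source. It and the third share the parameters $\lambda_\infty=7/4$ and $\mbox{\TH}=27/32$ with the example, and hence its {\sc f-clt} for every $\alpha$.

At $\alpha=1.4$, for instance, all four queues have the same Gaussian limit. A single path of the two-state model rules out the first two competitors with vanishing error, while against the third no test does asymptotically better than guessing. For $\alpha<4/3$ each reversible competitor can be ruled out, because the example is generic. For $1<\alpha<4/3$ there are still competitors that cannot be detected, and all of them violate detailed balance.

\end{document}
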